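# Identifying a Latent Attribute with One Rational Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The LatentPre framework of Zheng, Jiang and Tan rests on an identifiability theorem for a latent attribute seen through three conditionally independent groups of attributes and a covariate. Its proof imports a uniqueness theorem for tensor decompositions. We give a self-contained proof that replaces this input by one matrix cancellation. From the observed probabilities we write down a rational function whose residues are the joint probabilities of the latent and observed attributes. The argument needs no eigenvectors, no lemma on rank-one matrices, and no matching of separately recovered factors. It proves the full theorem and describes the exceptional parameters by one explicit polynomial.

## 1 Introduction

Latent attributes let a model represent factors that a database does not record. Zheng, Jiang and Tan [17] use one in LatentPre, a method for fair data pre-processing, to retain legitimate predictive information carried by inadmissible attributes. Their main theorem [17, Theorem 1] says that the observed distribution almost always determines the parameters of the model, apart from the names of the latent states.

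Their proof fixes a value of the covariate, which gives a *stratum*, and applies results of Allman et al. [1, 2] within it. Those results contain the difficulty. They are proved either from Kruskal's theorem [9] or by simultaneous diagonalization. The shortest substitute we know is Kirkpatrick's argument by linear spans [7].

### 1.1 What a Proof Must Do

A proof has to separate the latent states within each stratum, and then name them consistently across strata. Two examples illustrate these tasks.

**Example 1 (Separating the States).** Three attributes take values in $\{1,2\}$. In one latent state, of weight $1/9$, they all equal $1$. In the other they are independent and uniform. The cell $(1,1,1)$ has observed probability $2/9$, and we must deduce from the observed table that each state supplies half of it. Our construction turns that table into
$$\frac{4t-5}{9(t-1)(2t-3)}=\frac{1/9}{t-1}+\frac{1/9}{t-3/2},$$
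whose numerators on the right are the two shares.

**Example 2 (Naming the States).** Let the latent attribute and the covariate be independent and uniform on $\{1,2\}$. In one model, three attributes copy the latent state. In another, they copy it in the first stratum and take the opposite value in the second. The observed distributions agree, but no single renaming of the states turns one model into the other. Tied weights must therefore be counted as exceptional, a point left implicit in [17].

### 1.2 Contributions

We prove the theorem of [17] from a single identity. The same proof gives uniqueness against all competing parameters, generic or not, and applies to the restricted model that LatentPre fits.

**Challenges.** Each latent state has a weight and three conditional distributions. Earlier proofs first determine vectors up to order and scale, and must then assemble them into states. We avoid this work by recovering the whole probability table of a state at once.

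**Technical overview.** In each stratum we arrange observed probabilities into a row $r$, a column $s$, and a square matrix $H(t)$ with entries of degree at most one in $t$. The unknown factors cancel in the product $rH(t)^{-1}s$, leaving one partial fraction for each latent state. The matrix $H(t)$ is the classical pencil of latent structure analysis [3]. The cancellation is of the kind used for proxy variables by Miao, Geng and Tchetgen Tchetgen [13]. Our contribution is to combine them so that the residues are already the answer.

**Roadmap.** Sections 2 and 3 fix the notation and the goal. Section 4 contains the proof and two consequences. Section 5 compares it with earlier proofs, Section 6 credits related ideas, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Latent Model and Identifiability

Write $[n]=\{1,\dots,n\}$. The latent attribute $X_0$ takes values in $[\tau]$. The observed attributes form four groups $X_1,\dots,X_4$. As in [17], each group is treated as one attribute. Its values are numbered $1,\dots,\kappa_i$, where $\kappa_i$ is the product of the domain sizes of its members.

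The covariate $X_4$ is independent of $X_0$, and $X_1,X_2,X_3$ are mutually independent given $(X_0,X_4)$. Thus
$$\mathbb P[X_0=\ell,X_1=x,X_2=y,X_3=z,X_4=j]=q_j\,w_\ell\,a_{\ell j}(x)\,b_{\ell j}(y)\,c_{\ell j}(z).\tag{1}$$
The parameter $\theta$ lists the probability vectors $q,w,a_{\ell j},b_{\ell j},c_{\ell j}$, and every weight $w_\ell$ is positive. The parameter space $\Theta$ carries Lebesgue measure in the coordinates obtained by omitting one entry of each vector. A *relabeling* permutes the index $\ell$ in the same way throughout $\theta$.

**Definition 1 (Generic Identifiability [1, 17]).** The model is *generically identifiable up to label swapping* if there is a null set $\Omega\subseteq\Theta$ such that any two parameters outside $\Omega$ with the same distribution of $(X_1,\dots,X_4)$ differ by a relabeling.

### 2.2 Null Sets and Residues

Besides matrix algebra, we use two elementary facts. First, the zero set of a nonzero real polynomial is null. Second, suppose that
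$$F(t)=\sum_\ell \frac{R_\ell}{t-\mu_\ell},$$
where the $\mu_\ell$ are distinct real numbers and the $R_\ell$ are nonzero tables of numbers. Then $F$ determines its *poles* $\mu_\ell$ and its *residues* $R_\ell$, up to order. Indeed, $\lim_{t\to m}(t-m)F(t)$ equals $R_\ell$ for $m=\mu_\ell$ and is zero for every other $m$.

## 3 Problem Statement

The hypothesis of [17] is
$$\tau\le\min\{\max(\kappa_1,\kappa_2),\ \max(\kappa_2,\kappa_3),\ \max(\kappa_1,\kappa_3)\}.\tag{2}$$
It says that at least two of $\kappa_1,\kappa_2,\kappa_3$ are at least $\tau$. Since (1) is symmetric in the three groups, we assume $\kappa_1,\kappa_2\ge\tau$.

We seek a null set $\Omega$ that is invariant under relabeling and contains all parameters with tied weights. Any parameter outside it can be relabeled so that $w_1<\dots<w_\tau$. It then suffices to recover this sorted parameter from the observed distribution.

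## 4 Identifiability Analysis

### 4.1 The Complete Proof

**Theorem 1 ([17, Theorem 1]).** *Let $\tau\ge2$ and $\kappa_1,\dots,\kappa_4\ge2$ satisfy (2). Then model (1) is generically identifiable up to label swapping.*

*Proof.* **The exceptional set.** Define the $\tau\times\tau$ matrices and the conditional means
$$A_j=\big(a_{\ell j}(u)\big)_{u,\ell\in[\tau]},\qquad B_j=\big(b_{\ell j}(v)\big)_{v,\ell\in[\tau]},\qquad \mu_{\ell j}=\sum_z z\,c_{\ell j}(z).$$
Let $\Omega$ be the zero set of the polynomial
$$\Delta(\theta)=\prod_j\Big(q_j\,\det A_j\,\det B_j\prod_{k<\ell}(w_k-w_\ell)(\mu_{kj}-\mu_{\ell j})\Big).\tag{3}$$
To see that $\Delta\not\equiv0$, take distinct weights, uniform $q$, and $X_1=X_2=X_0$. In state $\ell$, let $X_3$ equal $2$ with probability $w_\ell$ and $1$ otherwise. Then $A_j=B_j=I$ and $\mu_{\ell j}=1+w_\ell$, so $\Delta\ne0$. Hence $\Omega$ is null. It is invariant because relabeling changes at most the sign of $\Delta$.

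**The identity.** Let $\theta\notin\Omega$ have increasing weights. The vector $q$ is observed. Fix $j$ and drop it from the notation. The observed distribution in this stratum is
$$p=\sum_\ell R_\ell,\qquad\text{where}\quad R_\ell(x,y,z)=w_\ell\,a_\ell(x)\,b_\ell(y)\,c_\ell(z).\tag{4}$$
For any cell $(x,y,z)$, define a row $r$, a matrix $H(t)$ and a column $s$, indexed by $u,v\in[\tau]$:
$$\begin{aligned}
r_v&:=\textstyle\sum_{z'}p(x,v,z')&&=\textstyle\sum_\ell w_\ell\,a_\ell(x)\,b_\ell(v),\\
H(t)_{uv}&:=\textstyle\sum_{z'}(t-z')\,p(u,v,z')&&=\textstyle\sum_\ell a_\ell(u)\,w_\ell\,(t-\mu_\ell)\,b_\ell(v),\\
s_u&:=p(u,y,z)&&=\textstyle\sum_\ell a_\ell(u)\,w_\ell\,b_\ell(y)\,c_\ell(z).
\end{aligned}$$
Put $W=\operatorname{diag}(w_\ell)$. With the row $\alpha=(w_\ell a_\ell(x))_\ell$ and the column $\beta=(b_\ell(y)c_\ell(z))_\ell$, these equations read
$$r=\alpha B^{\mathsf T},\qquad H(t)=AW\operatorname{diag}(t-\mu_\ell)\,B^{\mathsf T},\qquad s=AW\beta.\tag{5}$$
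The invertible matrices $B^{\mathsf T}$ and $AW$ cancel. For $t\notin\{\mu_1,\dots,\mu_\tau\}$ we obtain
$$\boxed{\;r\,H(t)^{-1}s=\sum_{\ell=1}^{\tau}\frac{R_\ell(x,y,z)}{t-\mu_\ell}.\;}\tag{6}$$

**Reading off the parameters.** The left side of (6) is computed from $p$ alone. Letting the cell vary and taking residues, we obtain the set of tables $\{R_1,\dots,R_\tau\}$. The entries of $R_\ell$ sum to $w_\ell$, so in every stratum $R_\ell$ is the table with the $\ell$-th smallest sum. The three marginals of $R_\ell/w_\ell$ are $a_\ell,b_\ell,c_\ell$. This recovers $\theta$. ∎

For instance, at the cell $(1,1,1)$ of Example 1 we have
$$9r=(3,\,2),\qquad 9H(t)=\begin{pmatrix}3t-4&2t-3\\2t-3&2t-3\end{pmatrix},\qquad 9s=\begin{pmatrix}2\\1\end{pmatrix},$$
and $rH(t)^{-1}s$ is the function displayed there.

### 4.2 Consequences

Definition 1 compares two parameters that both lie outside $\Omega$. One of the two restrictions can be dropped, which gives the stronger form of identifiability used in [2].

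**Corollary 1.** *If $\theta\notin\Omega$, then every $\theta'\in\Theta$ with the same observed distribution is a relabeling of $\theta$.*

*Proof.* We have $q'=q$. Fix a stratum. The factorization (5) uses no genericity, so it also holds for $\theta'$. Since $H(t)$ is invertible for large $t$, so are $A'$ and $B'$. Hence (6) holds for $\theta'$. The observed function has $\tau$ distinct poles, so the $\mu'_\ell$ are distinct. Its residues have distinct sums, so the $w'_\ell$ are distinct. Thus $\theta'\notin\Omega$, and the proof of Theorem 1 applies. ∎

The policy fitted by LatentPre [17, Section 4.2] is a special case of (1). There $X_1$ and $X_2$ are two groups of inadmissible attributes, $X_3$ is the label, and we let $X_4$ collect all other attributes. Each of $X_1,X_2,X_3$ is allowed to depend on only part of $X_4$. Such a family can be null in $\Theta$, so a generic statement about $\Theta$ does not by itself cover it. The explicit polynomial does.

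**Corollary 2.** *Restrict the conditional table of each of $X_1,X_2,X_3$ to depend on $X_0$ and a prescribed subset of the attributes in $X_4$. Under the hypotheses of Theorem 1, the restricted model is generically identifiable up to label swapping in its own parameter space.*

*Proof.* The function $\Delta$ is a polynomial in the free parameters of the restricted model. The point chosen after (3) lies in this model, because its conditional tables do not depend on $j$. So $\Delta\ne0$ almost everywhere in the restricted model, and Corollary 1 applies. ∎

## 5 Comparison with Earlier Proofs

Any complete proof of Theorem 1 along the lines of [17] must show that the exceptional set is null and must align the strata. The routes differ in how they separate the states. Here that task is the passage from (4) to (6).

**The spectral proof.** Allman, Rhodes, Stanghellini and Valtorta [2, Theorem 3] first assume $\kappa_1=\kappa_2=\tau$. They diagonalize one family of matrices and normalize its eigenvectors. They then diagonalize a second family, match the two orderings, and solve for the weights. For larger domains they repeat this on subarrays and match the results again. Identity (6) replaces all of these steps. Each residue holds the weight and all three distributions of one state, and the cell $(x,y,z)$ is unrestricted from the start.

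**The proof by spans.** Kirkpatrick [7, Appendix], shortening an argument of Elby and Bub [4], first proves a lemma on when a combination of product vectors is again a product. He then takes two decompositions, notes that their factors span the same space, and applies the lemma to the change of basis. From this he constructs a permutation and deduces that corresponding factors are proportional. That proof is also brief, so our gain over it lies more in the number of steps than in the number of lines. We need no auxiliary lemma, second decomposition or constructed permutation, and no scale ambiguity arises. One direct calculation establishes uniqueness and also produces the parameters.

**Scope.** The simplification does not depend on stronger assumptions about the tables. Suppose only, as in [2], that within each stratum the $a_\ell$ are linearly independent, the $b_\ell$ are linearly independent, and the $c_\ell$ are distinct. Let $u$ and $v$ range over any $\tau$ values that make $A$ and $B$ invertible. Choose a function $h$ on $[\kappa_3]$ with distinct means under the $c_\ell$, which only requires avoiding finitely many hyperplanes. With $t-h(z')$ in place of $t-z'$, identity (6) separates the states as before. We do use that probability vectors sum to one, whereas the tensor theorems in [7, 9] allow arbitrary vectors.

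## 6 Related Work

Theorem 1 is due to Zheng, Jiang and Tan [17]. We follow them in conditioning on $X_4$ and aligning the strata by their common weights. Conditioning is used in the same way in [2, Section 5]. Allman, Matias and Rhodes [1] developed the use of Kruskal's theorem for generic identifiability, including the method of exhibiting one parameter at which a polynomial does not vanish.

The uniqueness needed within a stratum is often called Jennrich's theorem [5, 6, 10]. Anderson [3], building on Lazarsfeld, had already obtained latent class parameters from the roots and vectors of a determinantal equation. The poles in (6) are the roots of that equation. Koiran and Oliveira [8] review the spectral proof and give a proof by rank arguments in their Appendix B. Kruskal's more general theorem has later proofs by Rhodes [15] and by Lovitz and Petrov [11], among others.

The ingredients of (6) are also known. Miao et al. [13] identify a causal effect by a product of an observed row, an inverse matrix and a column, in which the unknown proxy distributions cancel. Virk, Mazaheri and Wu [16] obtain the distribution of a latent treatment effect as a spectral measure of an observable operator, and recover the proxy features from its eigenvectors. Solving for weights and nodes by partial fractions is classical, as in Ramanujan's note [14]. Rational functions built by inverting a pencil of data matrices are standard in realization theory [12]. We claim only the use of these ideas to obtain the entire joint table as residues, and with it a proof of Theorem 1 by one identity. We do not know an earlier proof in this form.

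## 7 Conclusion

In each stratum of the model, the latent components are the residues of a rational function of the observed probabilities. Sorting the residues by their sums names the states consistently across strata. These two observations prove the identifiability theorem of [17] in full, outside the zero set of one explicit polynomial.
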